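\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convergence and Near-Minimax Regret of the Policy Gradient\\
with Squared Parameterization and Any Constant Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the policy gradient attains nearly minimax regret under any constant
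learning rate, without regularization or preconditioning, once the logit policy is
replaced by normalized squares. In the diffusion environment the regret with $d$ arms
is $O(\sqrt{dT}\log d)$. The same bound holds on any action space with $d$ features,
against the best policy in the class. For two discrete-time implementations we prove
the same instance-free bound for bandits. We then treat finite Markov decision
processes whose initial distribution has full support. After $N$ trajectories the
regret is $O(\sqrt N\log^2N)$ and the error of the last iterate is
$O(N^{-1/2}\log^3N)$, with constants polynomial in all problem parameters, and the
value converges almost surely to the optimum. The bandit results come from a new
Lyapunov function, the logarithm of a resolvent.
\end{abstract}

\section{Introduction}

In a bandit problem, a learner repeatedly takes an action and sees the reward of that
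action only. With $d$ arms and horizon $T$, the smallest possible worst-case regret
has order $\sqrt{dT}$ \citep{auer2002,audibert2009}. The standard algorithms that
approach this order use confidence bounds, posterior sampling, or exponential weights
with a tuned rate. The policy gradient \citep{williams1992} simply follows a noisy
gradient of the expected reward. We ask whether this can be enough, in bandits and in
control problems.

The question comes from \citet{jia2026}, who study the logit (softmax) policy in a
diffusion environment. They obtain logarithmic regret when the learning rate is below
a threshold of order $\Delta/d$, where $\Delta$ is the smallest gap, and their bound
contains a term exponential in $d$. They name three open directions: an instance-free
regret bound, a better order in $d$, and general stochastic control problems. The
logit policy meets known obstacles in these directions. Its regret can be polynomial
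above an instance-dependent learning rate \citep{baudry2025}. With logarithmically
many arms, it can have order $T\Delta$ already at learning rates of order $\Delta^2$
\citep{lattimore2026a}. In a Markov decision process (MDP), even exact gradient ascent
can take exponential time \citep{li2023}.

We keep the gradient method and change the parameterization. Let $(\mathcal A,\nu)$ be
a $\sigma$-finite measure space of actions. Let $\bm\psi:\mathcal A\to\mathbb R^d$,
$d\ge2$, be features normalized so that $\int\bm\psi\bm\psi^\top\dd\nu=\bm I$. The
\emph{squared policy} is
\begin{equation}
\pi_{\bm\theta}(\dd a)=\frac{(\bm\theta^\top\bm\psi(a))^2}{|\bm\theta|^2}\,\nu(\dd a),
\qquad\bm\theta\in\mathbb R^d\setminus\{\bm0\}.
\label{eq:policy}
\end{equation}
The multi-armed bandit (MAB) has $\mathcal A=\{1,\ldots,d\}$, the counting measure,
and $\bm\psi(a)=\bm e_a$. Then $\pi_a=\theta_a^2/|\bm\theta|^2$ is the escort
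transform of order two of \citet{mei2020}.

Action $a$ pays $\dd R_t=\mu(a)\dd t+\sigma(a)\dd B_t$, where $\mu$ and $\sigma$ are
measurable, $\mu$ is bounded, and $0<\underline s\le\sigma^2\le\overline s$. Put
\[
\bm M=\int\mu\,\bm\psi\bm\psi^\top\dd\nu,\qquad
\bm\Sigma=\int\sigma^2\bm\psi\bm\psi^\top\dd\nu,\qquad
\bm u=\frac{\bm\theta}{|\bm\theta|},\qquad
\bm\Pi=\bm I-\bm u\bm u^\top.
\]
The mean reward of \eqref{eq:policy} is $\bm u^\top\bm M\bm u$, and its score is
$2\bm\Pi\bm\psi(a)/(\bm\theta^\top\bm\psi(a))$. Following \citet{wang2020} and
\citet{jiazhou2022}, we average the drift and the quadratic variation of the update
$\dd\bm\theta_t=\ell_t\nabla\log\pi_{\bm\theta_t}(A_t)\,\dd R_t$ over
$A_t\sim\pi_{\bm\theta_t}$. This gives the stochastic differential equation
(SDE)\footnote{The averaged covariance equals
$4\ell_t^2\bm\Pi\bm\Sigma\bm\Pi/|\bm\theta|^2$ for almost every $\bm\theta$, and we
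extend it by continuity. We take \eqref{eq:sde} as the continuous-time model. The
discrete-time results are proved directly and use no diffusion approximation.}
\begin{equation}
\dd\bm\theta_t=\frac{2\ell_t}{|\bm\theta_t|}\,\bm\Pi_t
\bigl(\bm M\bm u_t\,\dd t+\bm\Sigma^{1/2}\dd\bm B_t\bigr),
\label{eq:sde}
\end{equation}
where $\ell_t$ is the learning rate and $\bm B$ is a standard Brownian motion in
$\mathbb R^d$.

For this policy we obtain positive results in all three directions. Every constant
learning rate gives regret $O(\sqrt{dT}\log d)$, uniformly in the instance
(Theorems~\ref{thm:diffusion} and~\ref{thm:discrete}). If $\Delta$ is known, a
schedule gives $O(d\log d\log T/\Delta)$ (Theorem~\ref{thm:log}). In finite MDPs with
a full-support initial distribution, every constant learning rate gives the optimal
rates in the number of trajectories, up to logarithms and with polynomial constants
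(Theorem~\ref{thm:mdp}). The gradient noise is responsible in two ways. It is
orthogonal to $\bm\theta$, so it inflates $|\bm\theta|$ and brings the effective
learning rate to order $1/\sqrt{dt}$. It also does not vanish on rarely played
actions, so it keeps exploring them.

Several ingredients are known. \citet{mei2020} and \citet{liu2023} analyze the squared
policy with exact gradients, with constants that depend on the smallest probability of
the optimal actions along the trajectory. The noiseless part of \eqref{eq:sde} is the
flow of \citet{oja1982}, and in the MAB it reparameterizes exponential weights
\citep{amid2020}. \citet{wu2018} and \citet{arora2019} observed that scale invariance
tunes the learning rate, and used this to reach stationary points. For the logit
policy, \citet{mei2024} and \citet{robertson2025} prove almost sure convergence under
any constant learning rate, without an instance-free rate. Polynomial guarantees in
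MDPs are available with regularization \citep{zhang2021,labbi2026} or with
mirror-descent updates \citep{lan2023}. To our knowledge, ours are the first
near-minimax guarantees for a policy gradient method with an untuned constant learning
rate. Table~\ref{tab:comparison} compares the results.

\begin{table}[ht]
\centering
\caption{\textbf{Guarantees for the stochastic policy gradient.} The horizon is $T$ in
continuous time and $N$ in discrete time. Volatilities are suppressed, and so are
polynomial constants in Panel C.}
\label{tab:comparison}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Literature & Policy & Learning rate & Guarantee\\
\midrule
\multicolumn{4}{@{}l}{\textit{Panel A: Bandits in continuous time}}\\
\citet{lattimore2026a} & Logit & $O(\Delta^2/\log T)$ & Regret $d\log d\log T/\ell$\\
\citet{jia2026} & Logit & $O(\Delta/d)$ & Regret $d\log T/\ell$ + exponential in $d$\\
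\textbf{This paper} & Squared & Any constant & Regret $\sqrt{dT}\log d$\\
 & Squared & Depends on $\Delta$ & Regret $d\log d\log T/\Delta$\\
\midrule
\multicolumn{4}{@{}l}{\textit{Panel B: Bandits in discrete time}}\\
\citet{lattimore2026b} & Logit & $O(\Delta^2/\log N)$ & Regret $d\log d\log N/\ell$\\
\textbf{This paper} & Squared & Any constant & Regret $\sqrt{dN}\log d$\\
\midrule
\multicolumn{4}{@{}l}{\textit{Panel C: Finite MDPs}}\\
\citet{robertson2025} & Logit & Any constant & Almost sure convergence\\
\citet{zhang2021} & Logit, regularized & Decreasing & Regret $\widetilde O(N^{5/6})$\\
\citet{labbi2026} & Tsallis, regularized & Tuned & Polynomial last-iterate rate\\
\textbf{This paper} & Squared & Any constant &
Regret $\widetilde O(\sqrt N)$, last iterate $\widetilde O(1/\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:main} contains the results and their proofs.
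Section~\ref{sec:conclusion} discusses what remains open.

\section{Main Results}
\label{sec:main}

We follow the strategy of \citet{jia2026}: find a Lyapunov function with It\^o's
calculus, and then reuse it in discrete time. MDPs require a second construction.

\subsection{Instance-free regret under arbitrary constant learning rate}

The best mean reward in the class \eqref{eq:policy} is the largest eigenvalue
$\mu^\star$ of $\bm M$. In the MAB it is $\max_a\mu(a)$. Define
\[
\bm D=\mu^\star\bm I-\bm M,\qquad r_t=\bm u_t^\top\bm D\bm u_t,\qquad
\mathcal R_T=\E\int_0^Tr_t\,\dd t,\qquad
\chi=\frac{\underline s}{\overline s},\qquad
\beta_t=\frac{|\bm\theta_t|^2}{2\ell_t}.
\]
The matrix $\bm D$ is positive semidefinite and singular, and
$\underline s\bm I\preceq\bm\Sigma\preceq\overline s\bm I$. The SDE becomes
\begin{equation}
\dd\bm\theta_t=\frac{|\bm\theta_t|}{\beta_t}
\bigl((r_t\bm I-\bm D)\bm u_t\,\dd t+\bm\Pi_t\bm\Sigma^{1/2}\dd\bm B_t\bigr),
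\label{eq:sde2}
\end{equation}
so $1/\beta_t$ is the effective learning rate. The initial value
$\bm\theta_0\ne\bm0$ is deterministic.

\begin{lemma}
\label{lem:wellposed}
Suppose that either $\ell_t\equiv\ell>0$, or $\ell_t=|\bm\theta_t|^2/(2\beta_t)$ for a
prescribed positive nondecreasing $C^1$ function $\beta$. Then \eqref{eq:sde} has a
unique global strong solution, and
$\dd\log|\bm\theta_t|^2=\beta_t^{-2}\tr(\bm\Pi_t\bm\Sigma)\,\dd t$. In the first case,
\begin{equation}
\dot\beta_t=\frac{\tr(\bm\Pi_t\bm\Sigma)}{\beta_t},\qquad
2\underline s(d-1)t\le\beta_t^2-\beta_0^2\le2\overline s(d-1)t.
\label{eq:selftune}
\end{equation}
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz away from the origin. Since
$\bm\theta^\top\bm\Pi=\bm0^\top$, It\^o's formula gives
$\dd|\bm\theta|^2=|\bm\theta|^2\beta^{-2}\tr(\bm\Pi\bm\Sigma)\,\dd t$. Hence
$|\bm\theta_t|$ and $\beta_t$ are nondecreasing, and $|\bm\theta_t|$ grows at most
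exponentially. The solution therefore neither reaches the origin nor explodes. For
constant $\ell$ we have $\dd\log\beta=\dd\log|\bm\theta|^2$, and \eqref{eq:selftune}
follows because $\bm\Pi$ is a projection of rank $d-1$.
\end{proof}

For $\kappa>0$ and a unit vector $\bm u$, define
\begin{equation}
\bm F=\kappa(\kappa\bm I+\bm D)^{-1},\qquad q=\bm u^\top\bm F\bm u\in(0,1],\qquad
y=\frac{\kappa(1-q)}{q}.
\label{eq:resolvent}
\end{equation}
In the MAB, $q=\sum_a\pi_a\kappa/(\kappa+\Delta_a)$, where
$\Delta_a=\mu^\star-\mu(a)$. It is a smoothed probability of playing within $\kappa$
of the optimum. Our Lyapunov function is $\beta\log(1/q)$.

\begin{lemma}
\label{lem:resolvent}
Let $r=\bm u^\top\bm D\bm u$, and read $0/0$ as $0$. Then $0\le y\le r$, and
\begin{gather}
\bm u^\top\bm F(r\bm I-\bm D)\bm u=q(r-y),\qquad
\tr(\bm F\bm\Pi)\ge\frac{qy}{\kappa},\qquad
|\bm\Pi\bm F\bm u|^2\le\frac{q^2y(r-y)}{\kappa r},
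\label{eq:res1}\\
0\le\frac{\partial\log q}{\partial\log\kappa}\le1-q,\qquad
\log\frac1q\le\log\Bigl(1+\frac r\kappa\Bigr)\le\log H+\frac{r}{\kappa H}
\quad\text{for all }H\ge1.
\label{eq:res2}
\end{gather}
\end{lemma}

\begin{proof}
Let $(\bm v_i)$ be an orthonormal eigenbasis of $\bm D$. Let the random variable $G$
equal the $i$th eigenvalue with probability $(\bm u^\top\bm v_i)^2$, and put
$w=\kappa/(\kappa+G)$. Then $r=\E G$, $q=\E w$, and $|\bm\Pi\bm F\bm u|^2=\Var w$.

Jensen's inequality gives $q\ge\kappa/(\kappa+r)$, which is the same as $y\le r$.
Together with $1+x\le He^{x/H}$, it also gives the bounds on $\log(1/q)$. The identity
in \eqref{eq:res1} follows from $wG=\kappa(1-w)$. Since $\bm D$ is singular,
$\tr(\bm F\bm\Pi)=\tr\bm F-q\ge1-q=qy/\kappa$.

If $r=0$, then $\Var w=0$. Otherwise, the Cauchy--Schwarz inequality gives
\[
(1-q)^2\le\E[w(1-w)]\;\E\Bigl[\frac{1-w}{w}\Bigr]=(q-\E w^2)\frac r\kappa .
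\]
Hence $\Var w\le q(1-q)-\kappa(1-q)^2/r=q^2y(r-y)/(\kappa r)$. Finally,
$\kappa\,\partial_\kappa q=\E[w(1-w)]$ lies in $[0,q(1-q)]$.
\end{proof}

\begin{lemma}
\label{lem:drift}
In either case of Lemma~\ref{lem:wellposed}, take $\kappa_t=\overline s/\beta_t$ and
$z_t=\log(1/q_t)$. Then $\dd z_t=a_t\,\dd t+\dd\mathcal M_t$, where $\mathcal M$ is a
continuous martingale and
\[
\beta_ta_t\le-\frac78\chi r_t+\frac{\tr(\bm\Pi_t\bm\Sigma)}{\beta_t}
+(1-q_t)\dot\beta_t,\qquad
\frac{\dd\langle\mathcal M\rangle_t}{\dd t}\le\frac{r_t}{\beta_t}.
\]
\end{lemma}

\begin{proof}
Write $z=\log|\bm\theta|^2-\log(\bm\theta^\top\bm F\bm\theta)$. By
Lemma~\ref{lem:wellposed}, the first term contributes $\tr(\bm\Pi\bm\Sigma)/\beta$ to
$\beta a$. By \eqref{eq:res2}, the variation of $\kappa$ contributes at most
$(1-q)\dot\beta$. With $\kappa$ frozen, \eqref{eq:sde2} shows that $\beta$ times the
drift of $\log(\bm\theta^\top\bm F\bm\theta)$ is
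\[
\frac{2\bm u^\top\bm F(r\bm I-\bm D)\bm u}{q}
+\frac{\tr(\bm F\bm\Pi\bm\Sigma\bm\Pi)}{\beta q}
-\frac{2|\bm\Sigma^{1/2}\bm\Pi\bm F\bm u|^2}{\beta q^2}.
\]
By \eqref{eq:res1} and $\kappa\beta=\overline s$, this is at least
$2(r-y)+\chi y-2y(r-y)/r$. With $x=(r-y)/r$, the last expression equals
\[
r\bigl(2x^2+\chi(1-x)\bigr)\ge r\Bigl(\chi-\frac{\chi^2}{8}\Bigr)\ge\frac78\chi r.
\]
The quadratic variation has rate
$4|\bm\Sigma^{1/2}\bm\Pi\bm F\bm u|^2/(\beta q)^2\le4y(r-y)/(\beta r)\le r/\beta$,
which is bounded.
\end{proof}

The gradient term $2(r-y)$ vanishes at every eigenvector of $\bm M$, for instance at a
policy that plays a single suboptimal arm. At such points the noise term $\chi y$
supplies the drift.

\begin{theorem}
\label{thm:diffusion}
For every constant $\ell>0$, every $\bm\theta_0\ne\bm0$, and every $T\ge0$,
\begin{equation}
\mathcal R_T\le\frac3\chi\sqrt{\overline s\,dT}\,\log\frac{23d}{\chi}
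+\frac{2\beta_0z_0}{\chi},\qquad
z_0\le\log\Bigl(1+\frac{\beta_0r_0}{\overline s}\Bigr).
\label{eq:main}
\end{equation}
In the MAB with common volatility $\sigma$ and $\bm\theta_0=(1,\ldots,1)^\top$,
\[
\sup_{\mu\in\mathbb R^d}\mathcal R_T\le3\sigma\sqrt{dT}\log(23d)+\frac{d\log d}{\ell}.
\]
\end{theorem}

\begin{proof}
Let $V_t=\beta_tz_t\ge0$. By Lemma~\ref{lem:drift} and \eqref{eq:selftune}, the drift
of $V$ is at most $(2+z)\dot\beta-\frac78\chi r$. Take $H=3d/\chi$ in
\eqref{eq:res2}. Since $\beta\dot\beta\le\overline sd$,
\[
z\dot\beta\le\dot\beta\log H+\frac{r\beta\dot\beta}{\overline sH}
\le\dot\beta\log H+\frac{\chi r}{3}.
\]
As $3e^2<23$, the drift of $V$ is at most $\dot\beta\log(23d/\chi)-\chi r/2$. The
process $\beta$ is bounded on $[0,T]$, so $\int\beta\,\dd\mathcal M$ is a martingale.
Therefore
\[
\frac\chi2\mathcal R_T\le V_0+\log\frac{23d}{\chi}\;\E[\beta_T-\beta_0]
\le V_0+\sqrt{2\overline s\,dT}\,\log\frac{23d}{\chi}.
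\]
This proves \eqref{eq:main}, where the bound on $z_0$ comes from \eqref{eq:res2}. In
the special case, $\chi=1$, $\beta_0=d/(2\ell)$, and $q_0\ge1/d$.
\end{proof}

The theorem assumes no relation between $\mu$ and the features, and no gap in the
spectrum of $\bm M$. The learner knows neither $T$ nor the volatilities.

\subsection{Logarithmic regret under a known gap}

A power of $1/q$ gives a gap-dependent bound that is nearly linear in $d$.

\begin{theorem}
\label{thm:log}
Suppose that every nonzero eigenvalue of $\bm D$ is at least $\Delta>0$, and that the
projection of $\bm u_0$ on $\ker\bm D$ has squared norm at least $1/d$. The latter
holds in the MAB with a uniform initial policy. Take
$\ell_t=|\bm\theta_t|^2/(2\beta_t)$, where
\[
\beta_t=\frac{8\overline sd}{\chi\Delta}+\frac{\eta\chi\Delta}{16}\,t,\qquad
\eta=\frac{\chi}{4\log(ed)}.
\]
Then, for every $T\ge0$,
\[
\mathcal R_T\le\frac{128\,\overline s\,d\log(ed)}{\chi^3\Delta}
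\Bigl[1+\log\Bigl(1+\frac{\Delta^2T}{\overline sd}\Bigr)\Bigr].
\]
\end{theorem}

\begin{proof}
The gap gives $1-q\le r/\Delta$. Hence
$e^{\eta z}-1=e^{\eta z}(1-q^\eta)\le e^{\eta z}r/\Delta$. By
Lemma~\ref{lem:drift}, the drift of $V=\beta(e^{\eta z}-1)/\eta\ge0$ is at most
\begin{align*}
&\frac{\dot\beta(e^{\eta z}-1)}{\eta}
+e^{\eta z}\Bigl(-\frac78\chi r+\frac{\overline sd}{\beta}+(1-q)\dot\beta
+\frac{\eta r}{2}\Bigr)\\
&\qquad\le\frac{\overline sd}{\beta}
+e^{\eta z}r\Bigl(-\frac78\chi+\frac{\overline sd}{\beta\Delta}
+\frac{2\dot\beta}{\eta\Delta}+\frac\eta2\Bigr)
\le\frac{\overline sd}{\beta}-\frac{\chi r}{2},
\end{align*}
because each positive term in the last bracket is at most $\chi/8$. By
\eqref{eq:res2}, $z$ is bounded on $[0,T]$, so the stochastic integral has mean zero.
Since $q_0\ge1/d$ and $\eta\log d\le1/4$, we have $V_0\le2\beta_0\log d$. Thus
\[
\frac\chi2\mathcal R_T\le2\beta_0\log d
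+\frac{16\overline sd}{\eta\chi\Delta}\log\frac{\beta_T}{\beta_0}.
\]
Substituting $\eta$ and $\beta$ completes the proof.
\end{proof}

\subsection{Discrete-time policy gradient algorithm}

Consider $d$ arms. Write $m_a=|\theta_a|^2$, $\rho=\sum_am_a$, and $\pi_a=m_a/\rho$.
The learner starts from $\bm\theta_0=(1,\ldots,1)^\top$. In each round it draws
$A\sim\bm\pi$ and observes $Y\in[0,1]$. A superscript $+$ marks the value after the
round. In one-step estimates, $\E$ is conditional on the past.

The score is unbounded near $\theta_a=0$, so the parameters should stay away from
zero. We treat two ways of ensuring this. The first uses the baseline $-1$ and a fixed
floor, applied entrywise:
\begin{equation}
\bm\theta^+=1\vee\bigl|\bm\theta+\ell(Y+1)\nabla\log\pi_A\bigr|,
\qquad\bm\theta\in\mathbb R^d.
\label{eq:real}
\end{equation}
The second needs no floor. It gives each arm a complex parameter and uses the constant
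baseline $1+\mathrm i$:
\begin{equation}
\bm\theta^+=\bm\theta+\ell(Y-1-\mathrm i)\nabla\log\pi_A,
\qquad\bm\theta\in\mathbb C^d.
\label{eq:complex}
\end{equation}
Here the gradient is taken in $\mathbb R^{2d}\cong\mathbb C^d$, and multiplication by
$\mathrm i$ rotates each entry by a right angle. The score has mean zero, so
\eqref{eq:complex} is unconstrained stochastic gradient ascent with an unbiased
gradient of the mean reward. The next lemma is all that we use about either rule.

\begin{lemma}
\label{lem:step}
Let $K=16\ell(1+\ell)$, and let $X$ be $Y$ minus the baseline, so that
$1\le|X|\le2$. Under either rule, $m_a^+-m_a=\xi_a+b_a$, where
\[
\xi_a=4\ell\re(X)(\one_{\{A=a\}}-\pi_a),\qquad
0\le b_a\le K(\one_{\{A=a\}}+\pi_a),\qquad
\frac{4\ell^2(1-\pi_a)}{\rho}\le\E b_a\le\frac K\rho.
\]
Consequently $\rho^+-\rho=\sum_ab_a\in[0,2K]$, and
\begin{equation}
\frac{4\ell^2}{\rho}\le\E[\rho^+-\rho]\le\frac{Kd}{\rho},\qquad
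8\ell^2\le\E[(\rho^+)^2-\rho^2]\le(2+K)Kd.
\label{eq:growth}
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_a=\one_{\{A=a\}}-\pi_a$. The $a$th entry of the score is
$2\theta_a\zeta_a/m_a$, so the gradient step multiplies $\theta_a$ by
$1+2\ell X\zeta_a/m_a$. Hence
\[
b_a=4\ell^2|X|^2\zeta_a^2/m_a+c_a,
\]
where $c_a\ge0$ is the mass added by the floor. Note that
$\zeta_a^2\le\one_{\{A=a\}}+\pi_a$ and $\E\zeta_a^2/m_a=(1-\pi_a)/\rho$.

Under \eqref{eq:real} we have $m_a\ge1$ and $c_A=0$. For $a\ne A$, the mass before the
floor is $m_a(1-2\ell X/\rho)^2\ge1-8\ell/\rho$. Thus
$c_a\le8\ell/\rho\le8\ell\pi_a$, and the bounds on $b_a$ follow.

Under \eqref{eq:complex} we have $c_a=0$ and $|X|^2\le2$. It suffices to show by
induction that all masses stay at least $\min\{1,\ell/2\}$. For $a\ne A$, the
multiplier has real part at least $1$. For $a=A$, put $t=2\ell(1-\pi_A)$. Then
$m_A^+=|m_A+tX|^2/m_A$ satisfies
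\[
m_A^+\ge\frac{m_A(\im X)^2}{|X|^2}\ge\frac{m_A}{2},\qquad
m_A^+\ge2t(|X|+\re X)\ge2(\sqrt2-1)t.
\]
If $\pi_A\le2/3$, the second bound exceeds $\ell/2$. Otherwise $m_A$ exceeds twice any
other mass, and the first bound suffices.

Finally, $\sum_a\xi_a=0$ and $\rho\ge d\ge2$, which give \eqref{eq:growth}.
\end{proof}

The second-order term $b_a$ has the role of It\^o's correction. It gives a rarely
played arm an expected mass of order $1/\rho$ per round, much like the explicit bonus
in Exp3.P \citep{auer2002}. We capture it with the inequality
\begin{equation}
\log(1+x+x')\ge x-2x^2+\frac{x'}{2},\qquad|x|\le\frac12,\quad0\le x'\le\frac14,
\label{eq:log}
\end{equation}
which follows from $\log(1+t)\ge t-t^2$ for $t\ge-1/2$.

\begin{theorem}
\label{thm:discrete}
Suppose that, given the past and $A=a$, the reward has mean $\mu(a)$. Let
$r_n=\sum_a\pi_{n,a}\Delta_a$ and $\mathcal R_N=\E\sum_{n<N}r_n$. For every $\ell>0$
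there is a constant $C_\ell$, depending on $\ell$ only, such that both
\eqref{eq:real} and \eqref{eq:complex} satisfy
\[
\mathcal R_N\le C_\ell\sqrt{dN}\log d
\qquad\text{for all $d\ge2$, all $N$, and all instances.}
\]
\end{theorem}

\begin{proof}
Let arm $1$ be optimal and let $k=16K$. We use Lemma~\ref{lem:resolvent} with
$u_a=\sqrt{\pi_a}$, $\bm D=\diag\{\Delta_a\}$, and $\kappa=k/\rho$. Put
\[
w_a=\frac{\kappa}{\kappa+\Delta_a},\qquad S=\sum_aw_am_a=\rho q,\qquad
\widehat S=\sum_aw_am_a^+,\qquad V=\rho\log\frac1q.
\]

Suppose first that $\rho\ge k$. Since $r\le1$, we have
$S\ge\rho/(1+\rho/k)\ge8K$. Define
\[
x=\frac{\sum_aw_a\xi_a}{S}=\frac{4\ell\re(X)(w_A-q)}{S},\qquad x'=\frac{b_1}{S}.
\]
Then $|x|\le1/16$, $0\le x'\le1/4$, and $\widehat S/S\ge1+x+x'$. We have
$\E\xi_a=4\ell\pi_a(r-\Delta_a)$ and $q\ge\pi_1$. So \eqref{eq:res1} and
Lemma~\ref{lem:step} give
\[
\E x=\frac{4\ell(r-y)}{\rho},\qquad
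\E x^2\le\frac{64\ell^2(r-y)}{k\rho},\qquad
\E x'\ge\frac{4\ell^2(1-q)}{\rho^2q}=\frac{4\ell^2y}{k\rho}.
\]
Since $k\ge256\ell$, inequality \eqref{eq:log} yields
\begin{equation}
\rho\,\E\log(\widehat S/S)\ge3\ell(r-y)+cy\ge cr,\qquad c=2\ell^2/k.
\label{eq:gain}
\end{equation}

The new weights satisfy $w_a^+\ge w_a\rho/\rho^+$. Hence
\[
\log(1/q^+)\le\log(1/q)+2\log(\rho^+/\rho)-\log(\widehat S/S).
\]
Multiply by $\rho^+$, and use $\rho^+\le9\rho/8$ and $\widehat S/S\ge15/16$. This
gives
\[
V^+-V\le(\rho^+-\rho)\bigl(3+\log(1/q)\bigr)-\rho\log(\widehat S/S).
\]
Take $H=d/(8c)\ge1$ in \eqref{eq:res2}. By \eqref{eq:growth},
$\E[\rho^+-\rho]\,r/(\kappa H)\le cr/2$. Together with \eqref{eq:gain}, we obtain
\begin{equation}
\E[V^+-V]\le(3+\log H)\,\E[\rho^+-\rho]-\frac{cr}{2}.
\label{eq:Vdrift}
\end{equation}

Let $\tau$ be the first round with $\rho\ge k$. Before $\tau$, the mean increment of
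$\rho$ is at least $4\ell^2/k$, so $\E\tau\le k^2/(2\ell^2)$. If $\tau=0$, then
$V_\tau\le d\log d$. Otherwise $\rho_\tau\le2k$ and $V_\tau\le2k\log3$. By
\eqref{eq:growth}, $\E[\rho_N-\rho_0]\le\sqrt{(2+K)KdN}$. Summing \eqref{eq:Vdrift}
over $\tau\le n<N$ gives
\[
\mathcal R_N\le\frac{k^2}{2\ell^2}
+\frac2c\Bigl(d\log d+2k\log3+(3+\log H)\sqrt{(2+K)KdN}\Bigr).
\]
This proves the claim for $N\ge d$. For $N<d$, use $\mathcal R_N\le N\le\sqrt{dN}$.
\end{proof}

\subsection{Regret and almost sure convergence in Markov decision processes}

Consider a finite state space $\mathcal S$ with $d\ge2$ actions per state and an
initial distribution $\nu_0$ of full support. The kernel $P(\cdot\mid s,a)$ is
substochastic, and the missing mass stands for termination or discounting. Each state
has its own parameter vector $\bm\theta_s$, initially $(1,\ldots,1)^\top$, which is
updated by \eqref{eq:real} or \eqref{eq:complex}. A round uses one trajectory of the
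current policy, started from $\nu_0$. We cover two standard settings.

\begin{itemize}
\item \emph{Finite horizon.} No state can be visited twice, and the total reward of an
episode lies in $[0,1]$. Every visited state is updated, with $A$ the action taken
there and $Y$ the total reward. This is the REINFORCE estimator. Put
$\alpha=\min_s\nu_0(s)$.
\item \emph{Discount factor $\gamma$.} Rewards lie in $[0,1]$, and values are
normalized by $1-\gamma$. Let $t_1,t_2$ be independent with
$\mathbb P(t_i=t)=(1-\gamma)\gamma^t$, $t\ge0$. The state at time $t_1$ is updated,
with $A$ the action at time $t_1$ and $Y$ the reward at time $t_1+t_2$
\citep[cf.][]{agarwal2021}. Put $\alpha=(1-\gamma)\min_s\nu_0(s)$.
\end{itemize}

Write $v^\pi,Q^\pi\in[0,1]$ for the value functions and $v^\star,Q^\star$ for the
optimal ones. Let $P^\pi$ be the transition matrix under $\pi$, and let
$G^\pi=(I-P^\pi)^{-1}$. We use only the following two facts.

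\begin{enumerate}
\item[(a)] $\nu_0(s)\ge\alpha$ for all $s$, so $|\mathcal S|\le1/\alpha$. The row sums
of every $G^\pi$ are at most $1/\alpha$.
\item[(b)] In each round, state $s$ is updated at most once, with probability
$p_s\ge\alpha$. Given an update, $A\sim\bm\pi_s$, and
$\E[Y\mid A=a]-Q^\pi(s,a)$ does not depend on $a$.
\end{enumerate}

We set $\xi_{s,a}=b_{s,a}=0$ when $s$ is not updated. The bounds on expectations in
Lemma~\ref{lem:step} then acquire a factor $p_s$, and
\begin{equation}
\E\xi_{s,a}=4\ell p_s\pi_{s,a}\bigl(Q^\pi(s,a)-v^\pi(s)\bigr).
\label{eq:pg}
\end{equation}
Let $R=v^\star-v^\pi$, $r=\nu_0^\top R$, and $\Delta_{s,a}=v^\star(s)-Q^\star(s,a)$.
The Bellman equation gives
\begin{equation}
R(s)=\sum_a\pi_{s,a}\Delta_{s,a}+(P^\pi R)(s).
\label{eq:bellman}
\end{equation}

The resolvent argument does not apply, because $Q^\pi$ and $p_s$ change with the
policy. Nor can we use $r$ as a Lyapunov function, because the noise keeps feeding bad
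actions. We shall remove this equilibrium mass from $r$ and show that the remainder
$\omega$ is almost a supermartingale. A second function then shows that $\omega$
cannot stay large.

A \emph{polynomial constant} is a number in $[\Theta^{-j},\Theta^j]$, where
$\Theta=d(\ell+1/\ell)/\alpha$ and $j$ is an absolute constant. From now on, $c$ and
$C$ are polynomial constants that may change from line to line. We write
$x\lesssim y$ for $x\le Cy$, and $O(y)$ for a term of absolute value at most $Cy$. Fix
an integer $N\ge2$ and put
\[
\varepsilon=N^{-1/2},\qquad L=1+\log(1/\varepsilon).
\]

\begin{lemma}
\label{lem:regular}
There are polynomial constants $c_0,C_0$ with the following property. Call a parameter
\emph{regular} if $c_0\le\varepsilon\rho_s\le C_0$ for all $s$. With probability at
least $1-C\varepsilon$, the parameter is regular in all rounds $N\le n\le2N$.
\end{lemma}

\begin{proof}
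Fix $s$. By \eqref{eq:growth}, the increments of $\rho_s^2$ have conditional means in
$[8\ell^2\alpha,(2+K)Kd]$. In particular, $\E\rho_s\lesssim\sqrt N$ up to round $2N$.
Their conditional second moments are at most
$(2\rho_s+2K)^2\cdot2K\cdot Kd/\rho_s\lesssim\rho_s$. The martingale part of
$\rho_s^2$ therefore has variance $O(N^{3/2})$ in rounds $N$ and $2N$. By Chebyshev's
inequality, with probability $1-O(\varepsilon)$ its absolute value is at most
$4\ell^2\alpha N$ in both rounds. Then $\rho_s^2\ge4\ell^2\alpha N$ in round $N$, and
$\rho_s^2\lesssim N$ in round $2N$. Since $\rho_s$ is nondecreasing, a union bound
over $s$ completes the proof.
\end{proof}

Let $\lambda=\lambda_0/\varepsilon$, where $\lambda_0\in(0,1]$ is chosen in
Lemma~\ref{lem:omega}. Define the soft threshold
\[
h(x)=\lambda^{-1}\log\bigl(1+e^{\lambda x-L}\bigr).
\]
Then $0<h'<1$, $h''=\lambda h'(1-h')$, and $|(\log h'')'|\le\lambda$. For $x\ge0$,
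\begin{equation}
|h(x)-x|\le\frac L\lambda,\qquad x(1-h'(x))\le\frac L\lambda,\qquad
h'(x)>\varepsilon\ \Longrightarrow\ \lambda x>1.
\label{eq:h}
\end{equation}
These follow, respectively, from $h(x)-x=\lambda^{-1}\log(e^{-\lambda x}+e^{-L})$,
from $t\le L(1+e^{t-L})$, and from $h'(x)\le\varepsilon e^{\lambda x-1}$. In analogy
with \eqref{eq:bellman}, define $W\ge0$ and $\omega$ by
\[
W(s)=\sum_ah(\pi_{s,a}\Delta_{s,a})+(P^\pi W)(s),\qquad
\delta=\frac{16dL}{\alpha^2\lambda},\qquad\omega=\delta+\nu_0^\top W.
\]
By (a) and \eqref{eq:h}, every policy satisfies
\begin{equation}
\|W-R\|_\infty\le\frac{\alpha\delta}{16},\qquad r\le\omega,\qquad
\|W\|_\infty,\|R\|_\infty\le\frac\omega\alpha,\qquad
\varepsilon\le\delta\le\omega.
\label{eq:W}
\end{equation}
If $\delta\le1$, then also $\|W\|_\infty\le2$ and $\omega\le3$. We write
$(PW)_{s,a}=\sum_{s'}P(s'\mid s,a)W(s')$.

\begin{lemma}
\label{lem:omega}
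The polynomial constant $\lambda_0$ can be chosen so that the following holds whenever
$\delta\le1$. At every regular parameter there is a number
$\Gamma\ge\varepsilon^2\omega$ such that
\begin{gather}
\E[\omega^+-\omega]\le-\frac\alpha2\Gamma+C\varepsilon^2L\omega,
\label{eq:omega1}\\
|W^+-W|\lesssim\varepsilon,\qquad
\bigl|\E[W^+-W]\bigr|\lesssim\Gamma,\qquad
\E|W^+-W|^2\lesssim\varepsilon\Gamma.
\label{eq:omega2}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting the equations for $W^+$ and $W$ gives $W^+-W=G^{\pi^+}g$, where
\[
g_s=\sum_a\Bigl[h(\pi^+_{s,a}\Delta_{s,a})-h(\pi_{s,a}\Delta_{s,a})
+(\pi^+_{s,a}-\pi_{s,a})(PW)_{s,a}\Bigr].
\]
In the first two steps we fix $s$ and drop it from the subscripts. No constant depends
on $\lambda_0$ until $\lambda_0$ is fixed.

\emph{Step 1: the policy increment.}
Lemma~\ref{lem:step} gives $|m_a^+-m_a|\le2K(\one_{\{A=a\}}+\pi_a)$ at an update. If
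$\bm\pi^\top\bm f=0$, then
$\bm f^\top(\bm\pi^+-\bm\pi)=\bm f^\top(\bm m^+-\bm m)/\rho^+$. By centering, for
every $\bm f\in\mathbb R^d$,
\begin{equation}
\|\bm\pi^+-\bm\pi\|_1\lesssim\varepsilon,\qquad
\E\bigl[(\bm f^\top(\bm\pi^+-\bm\pi))^2\bigr]\lesssim\varepsilon^2\Var_{\bm\pi}(\bm f).
\label{eq:pi2}
\end{equation}
Also, $\rho(\pi_a^+-\pi_a)=\xi_a+b_a-\pi_a^+\sum_jb_j$. By \eqref{eq:pg},
\begin{equation}
\E[\pi_a^+-\pi_a]=\frac{4\ell p}{\rho}\pi_a\bigl(Q^\pi(s,a)-v^\pi(s)\bigr)
+O(\varepsilon^2).
\label{eq:pi1}
\end{equation}

\emph{Step 2: the drift at one state.}
Write $h_a'=h'(\pi_a\Delta_a)$ and define
\[
f_a=h_a'\Delta_a+(PW)_a\in[0,3],\qquad
U=\sum_a\pi_ah_a'(1-h_a')\Delta_a^2,\qquad Z=\Var_{\bm\pi}(\bm f)+U.
\]
By \eqref{eq:bellman} and \eqref{eq:W}, the mean $\bar f=\bm\pi^\top\bm f$ is at most
$2\omega/\alpha$. We need two estimates on $\bm f$.

First, $v^\star(s)-Q^\pi(s,a)=\Delta_a+(PR)_a=f_a+e_a$, where
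$e_a=(1-h_a')\Delta_a+(P(R-W))_a$. By \eqref{eq:h} and \eqref{eq:W},
\[
\sum_a\pi_af_ae_a\ge U-\frac{\bar f\alpha\delta}{16},\qquad
\sum_a\pi_ae_a\le\frac{dL}{\lambda}+\frac{\alpha\delta}{16}\le\frac{\alpha\delta}{8}.
\]
Therefore
\begin{equation}
-\Cov_{\bm\pi}\bigl(\bm f,Q^\pi(s,\cdot)\bigr)\ge Z-\delta\omega.
\label{eq:cov}
\end{equation}

Second, suppose that $h_a'>\varepsilon$ and $h_a'\Delta_a>2\bar f$. Then
$\lambda\pi_a\Delta_a>1$ by \eqref{eq:h}, and $h_a'\Delta_a\le2(f_a-\bar f)$. Hence
\[
h_a'\Delta_a\le\lambda\pi_ah_a'\Delta_a^2
\le\lambda\pi_a\bigl[h_a'(1-h_a')\Delta_a^2+4(f_a-\bar f)^2\bigr].
\]
Every other action has $h_a'\Delta_a\le\varepsilon+2\bar f\lesssim\omega$. Since also
$(PW)_a\lesssim\omega$,
\begin{equation}
\sum_af_a\le4\lambda Z+C\omega.
\label{eq:sum}
\end{equation}

Take $\lambda_0$ so small that $\lambda\|\bm\pi^+-\bm\pi\|_1\le1$. Then $h''$ changes
by a factor of at most $e$ during the step. Taylor's formula gives
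$g=\bm f^\top(\bm\pi^+-\bm\pi)+J$, where
\[
0\le J\le2\lambda\sum_ah_a'(1-h_a')\Delta_a^2(\pi_a^+-\pi_a)^2.
\]
By \eqref{eq:pi2}, $\E(\pi_a^+-\pi_a)^2\lesssim\varepsilon^2\pi_a$. Thus
$J\lesssim\varepsilon$ and $\E J\lesssim\lambda_0\varepsilon U$. Combining this with
\eqref{eq:pi1}--\eqref{eq:sum} gives
\[
\E g\le-\frac{4\ell p}{\rho}(Z-\delta\omega)+C\varepsilon^2(\lambda Z+\omega)
+C\lambda_0\varepsilon U
\le-(c-C\lambda_0)\varepsilon Z+C\varepsilon\delta\omega.
\]
Now fix $\lambda_0$ so that also $C\lambda_0\le c/2$. Then
$\delta\lesssim\varepsilon L$. For some polynomial constant $C_1$, we have shown that
\begin{equation}
\Gamma_s:=C_1\varepsilon^2L\omega-\E g_s\ge c\varepsilon Z_s\ge0,\qquad
|g_s|\lesssim\varepsilon,\qquad
\E g_s^2\lesssim\varepsilon^2Z_s\lesssim\varepsilon\Gamma_s.
\label{eq:g}
\end{equation}
The last bound uses \eqref{eq:pi2} and $\E J^2\lesssim\varepsilon\,\E J$.

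\emph{Step 3: summing over states.}
Put $\Gamma=\varepsilon^2L\omega+\sum_s\Gamma_s$. Then $|\E g|\lesssim\Gamma$ and
$\E|g|^2\lesssim\varepsilon\Gamma$. The first and third bounds in \eqref{eq:omega2}
follow from $W^+-W=G^{\pi^+}g$. Next,
$G^{\pi^+}-G^\pi=G^{\pi^+}(P^{\pi^+}-P^\pi)G^\pi=O(\varepsilon)$, so
\[
\E[W^+-W]=G^\pi\E g+O\bigl(\sqrt{\varepsilon^3\Gamma}\bigr).
\]
Since $\Gamma\ge\varepsilon^3$, this gives the second bound in \eqref{eq:omega2}. The
entries of $\nu_0^\top G^\pi$ lie in $[\alpha,1/\alpha]$, so \eqref{eq:g} also gives
\[
\E[\omega^+-\omega]\le-\alpha\Gamma+C\varepsilon^2L\omega+C\sqrt{\varepsilon^3\Gamma}.
\]
The last term is at most $\alpha\Gamma/2+O(\varepsilon^3)$, and
$\varepsilon\le\omega$. This proves \eqref{eq:omega1}.
\end{proof}

By Lemma~\ref{lem:omega}, the values can drift only at the expense of a decrease in
$\omega$, up to a small error. While they stay put, some optimal action keeps a
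positive advantage, and its mass grows. The next lemma measures this growth.

\begin{lemma}
\label{lem:escape}
Suppose that $\delta\le1$. There is a function $\Psi$ of the parameter such that, at
every regular parameter, $0\le\Psi,\Psi^+\lesssim L$ and
\[
\E[\Psi^+-\Psi]\ge c\varepsilon(\omega-2\delta)-\frac{CL\Gamma}{\omega}.
\]
\end{lemma}

\begin{proof}
Let $a^\star$ be a deterministic optimal policy. Put $x_s=m_{s,a^\star(s)}$ and
\[
\adv_s(W)=W(s)-(PW)_{s,a^\star(s)}.
\]
Then $\adv_s(R)=Q^\pi(s,a^\star(s))-v^\pi(s)$. Moreover, $W=G^{a^\star}\adv(W)$ and
$\nu_0^\top W=\omega-\delta$. By (a),
\begin{equation}
\omega\ge2\delta\quad\Longrightarrow\quad\max_s\adv_s(W)\ge\alpha\omega/2.
\label{eq:domination}
\end{equation}
Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$
and $1$ on $[1/2,\infty)$. With $k=32K/\alpha$, define
\[
\Psi=\sum_s\Psi_s(W,x_s),\qquad
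\Psi_s(W,x)=\varphi\Bigl(\frac{\adv_s(W)}{\alpha\omega}\Bigr)
\log\Bigl(1+\frac{\omega x}{k}\Bigr),
\]
where $\omega$ is regarded as a function of $W\ge0$. Since
$x_s,x_s^+\lesssim1/\varepsilon$, we have $\Psi,\Psi^+\lesssim L$. Fix $s$, drop the
subscripts, and put $z=x+k/\omega\ge8K$. We move $x$ first and $W$ second.

\emph{Step 1: moving $x$.}
If the factor $\varphi$ vanishes, nothing changes. Otherwise \eqref{eq:W} gives
$\adv_s(R)\ge\alpha\omega/4-\alpha\delta/8\ge\alpha\omega/8$. By \eqref{eq:pg} and
$k\ge512\ell/\alpha$,
\[
\E\xi\ge\frac{\ell\alpha p\,\omega x}{2\rho},\qquad
\frac{2\E\xi^2}{z}\le\frac{128\ell^2p\,\omega x}{k\rho}
\le\frac{\ell\alpha p\,\omega x}{4\rho}.
\]
The logarithm in $\Psi_s$ changes by $\log(1+\xi/z+b/z)$, where $|\xi|/z\le1/16$ and
$b/z\le1/4$. By \eqref{eq:log}, the mean of this change is at least
\[
\frac{p}{\rho z}\Bigl[\frac{\ell\alpha\,\omega x}{4}
+2\ell^2\Bigl(1-\frac x\rho\Bigr)\Bigr].
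\]
We have $\omega x\ge\varepsilon x\gtrsim x/\rho$, so the bracket is at least
$c(1+\omega x)\gtrsim\omega z$. The mean is thus at least $c\varepsilon\omega$. No
state makes a negative contribution, and \eqref{eq:domination} gives
\begin{equation}
\sum_s\E\bigl[\Psi_s(W,x_s^+)-\Psi_s(W,x_s)\bigr]
\ge c\varepsilon\omega\,\one_{\{\omega\ge2\delta\}}\ge c\varepsilon(\omega-2\delta).
\label{eq:xstep}
\end{equation}

\emph{Step 2: moving $W$.}
By \eqref{eq:W}, the argument of $\varphi$ is a ratio of affine functions of $W$ that
is $O(1)$. Direct differentiation gives
\[
|\nabla_W\Psi_s|\lesssim\frac L\omega,\qquad
|\nabla_W^2\Psi_s|\lesssim\frac{L}{\omega^2},\qquad
|\partial_x\nabla_W\Psi_s|\lesssim\frac{1}{\omega z}.
\]
These bounds persist during the step, up to polynomial constants. Indeed, $\omega$
changes by $O(\varepsilon)$ and stays at least $\varepsilon$, and $x$ decreases by at
most $z/16$. Hence
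\begin{align*}
\Psi_s(W^+,x^+)-\Psi_s(W,x^+)\ge{}&\nabla_W\Psi_s(W,x)^\top(W^+-W)\\
&-\frac{C|x^+-x|\,|W^+-W|}{\omega z}-\frac{CL|W^+-W|^2}{\omega^2}.
\end{align*}
By \eqref{eq:omega2} and $\varepsilon\le\omega$, the first and third terms have means
$O(L\Gamma/\omega)$. Lemma~\ref{lem:step} gives
$\E(x^+-x)^2\lesssim x/\rho\lesssim\varepsilon z$. By the Cauchy--Schwarz inequality,
the mean of the second term is, in absolute value, at most
\[
\frac{C\sqrt{\varepsilon z}\sqrt{\varepsilon\Gamma}}{\omega z}
\lesssim\varepsilon\sqrt{\frac\Gamma\omega}\le\frac\Gamma\omega,
\]
where we used $\omega z\ge k$ and $\Gamma\ge\varepsilon^2\omega$. Summing over $s$ and
adding \eqref{eq:xstep} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:mdp}
Consider either setting, either update rule, and any constant $\ell>0$. Let
$r_n=\nu_0^\top(v^\star-v^{\pi_n})$. There is an absolute constant $j$ such that, with
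$C=(d(\ell+1/\ell)/\alpha)^j$,
\[
\E\sum_{n<N}r_n\le C\sqrt N\log^2N,\qquad
\E r_N\le\frac{C\log^3N}{\sqrt N}\qquad\text{for all }N\ge2.
\]
Moreover, almost surely, $\limsup_{n\to\infty}\sqrt n\,r_n/\log^6n<\infty$. In
particular, $v^{\pi_n}\to v^\star$ almost surely.
\end{theorem}

\begin{proof}
Fix $N$ and suppose that $\delta\le1$. Let $\Phi=\Psi-C_2L\log\omega$, where the
polynomial constant $C_2$ is $2/\alpha$ times the constant $C$ of
Lemma~\ref{lem:escape}. Since $\log\omega^+-\log\omega\le(\omega^+-\omega)/\omega$,
the terms containing $\Gamma$ in Lemma~\ref{lem:escape} and \eqref{eq:omega1} cancel.
Recall that $\delta\lesssim\varepsilon L$ and $\varepsilon\le\omega\le3$. At every
regular parameter we obtain
\begin{equation}
\E[\Phi^+-\Phi]\ge c\varepsilon\omega-C\varepsilon^2L^2,\qquad
|\Phi|,|\Phi^+|\lesssim L^2.
\label{eq:Phi}
\end{equation}
Let $\tau$ be the first round $n\ge N$ with a parameter that is not regular, and put
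$\widetilde\omega_n=\omega_n\one_{\{n<\tau\}}$. Summing \eqref{eq:Phi} over
$N\le n<\tau\wedge2N$ gives
\begin{equation}
\sum_{n=N}^{2N-1}\E\widetilde\omega_n\lesssim\frac{L^2}{\varepsilon}+N\varepsilon L^2
\lesssim L^2\sqrt N.
\label{eq:block}
\end{equation}
In these rounds $r_n\le\widetilde\omega_n+\one_{\{\tau\le2N\}}$, and
$\mathbb P(\tau\le2N)\lesssim\varepsilon$ by Lemma~\ref{lem:regular}. Hence
$\sum_{n=N}^{2N-1}\E r_n\lesssim L^2\sqrt N$. If $\delta>1$, the same bound follows
from $r_n\le1<\delta\lesssim\varepsilon L$. Summing over dyadic blocks proves the
regret bound.

For the last iterate, suppose again that $\delta\le1$. By \eqref{eq:omega1}, there is
a polynomial constant $C_3\ge1$ such that $(1+C_3L/N)^{-n}\widetilde\omega_n$,
$n\ge N$, is a nonnegative supermartingale. Put $n_0=\lceil N/(2C_3L)\rceil$. Then
$n_0-1\le N/2$ and $(1+C_3L/N)^{n_0-1}\le2$. For $3N/2\le n<2N$, \eqref{eq:block}
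gives
\begin{equation}
\E\widetilde\omega_n\le\frac{2}{n_0}\sum_{i=n-n_0+1}^{n}\E\widetilde\omega_i
\lesssim\varepsilon L^3.
\label{eq:last}
\end{equation}
Thus $\E r_n\lesssim\varepsilon L^3$ in this range, and this is trivial if $\delta>1$.
Every $n\ge6$ lies in this range for $N=\lfloor n/2\rfloor+1$. The second bound
follows.

Finally, $\delta\le1$ for all large $N$. By \eqref{eq:last} and the maximal inequality
for nonnegative supermartingales,
\[
\mathbb P\Bigl(\max_{n\le i<n+n_0}\widetilde\omega_i\ge\varepsilon L^6\Bigr)
\lesssim L^{-3},\qquad3N/2\le n<2N.
\]
The interval $[3N/2,2N)$ is covered by $O(L)$ such windows. So
$r_n\le\varepsilon L^6$ throughout this interval, except with probability
$O(L^{-2}+\varepsilon)$. Along $N=\lceil(5/4)^i\rceil$, these probabilities are
summable and the intervals cover all large integers. The Borel--Cantelli lemma gives
the almost sure rate. The last claim follows from
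$\|v^\star-v^{\pi_n}\|_\infty\le r_n/\alpha$.
\end{proof}

\begin{remark}
For Bernoulli bandits with $N\ge d$, every algorithm has worst-case regret
$\Omega(\sqrt{dN})$ \citep{auer2002}. Theorem~\ref{thm:discrete} is therefore optimal
up to the factor $\log d$. The powers of $N$ in Theorem~\ref{thm:mdp} are also
optimal, since a faster last-iterate rate would sum to a smaller regret. Neither
theorem requires unique optimal actions.
\end{remark}

\begin{remark}
For a uniform $\nu_0$, Theorem~\ref{thm:mdp} gives expected error at most $\epsilon$
after $\mathrm{poly}(|\mathcal S|,d,\frac{1}{1-\gamma})\,\widetilde O(\epsilon^{-2})$
trajectories. From a uniform initial distribution and a uniform initial policy, exact
logit gradient ascent with a learning rate below $(1-\gamma)^2/5$ can need
$|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations to reach a constant accuracy
\citep[Theorem~1]{li2023}.
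\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

A gradient method with no tuning and no regularizer can balance exploration and
exploitation at nearly the minimax rate. The instance-dependent thresholds and the
exponential slowdowns known for the logit policy are thus consequences of that
parameterization. Our results concern the squared policy, and they do not improve the
bounds for the logit policy itself.

Several questions remain. We do not know whether another parameterization removes the
factor $\log d$, or gives the instance-free and the logarithmic bounds with a single
constant learning rate. We treat general features only in the diffusion environment,
where the bounds depend on the volatility ratio $\chi$. In MDPs we need a full-support
initial distribution, and we have not optimized the degree of the polynomial constant.
Controlled diffusions with a continuous state space are the natural next case.

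\end{document}
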